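# When Is the Spectral Representation of a Lipschitz Q-Function Valid?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Song, Xu and Yang base low-rank reinforcement learning on the singular value expansion of a Lipschitz optimal $Q$-function on $[0,1]^{d_1}\times[0,1]^{d_2}$. Their guarantee for approximate rank $r$ pays for the uniform error $\zeta_r$ of the truncated expansion. We ask whether this error vanishes as $r$ grows. It does so for every Lipschitz $Q$-function **if and only if $d_1d_2\le 3$**, and we find its worst-case order in all dimensions. When $d_1d_2\ge4$, the greedy policy of every truncation of rank at least two can be suboptimal by a constant. We also prove sharp thresholds for two weaker requirements. The error of the worst action, averaged over states, always vanishes if and only if $d_1=1$ or $d_2\le2$. Uniform approximation from anchor states and actions is always possible if and only if $\min(d_1,d_2)\le2$. The last question is a form of Mazur's Problem 153 in the Scottish Book. For Mazur's original problem we give a counterexample at the critical Hölder exponent $1/2$, and we determine exactly which moduli of continuity yield a positive answer.

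## 1 Introduction

Learning a Lipschitz $Q$-function with $d_1$-dimensional states and $d_2$-dimensional actions suffers from the curse of dimensionality. Shah, Song, Xu and Yang [1] showed that, for small discount factors, low rank lowers the cost from order $\epsilon^{-(d_1+d_2+2)}$ to $\widetilde O(\epsilon^{-(\max(d_1,d_2)+2)})$. They define rank through the singular value expansion
$$Q^*(s,a)=\sum_{i\ge1}\sigma_if_i(s)g_i(a).\tag{1}$$
They present this model as universal, in that it reaches every Lipschitz $Q^*$ as the rank grows.

The series converges in $L^2$, but control involves a maximum over actions. Accordingly, the guarantee in [1, Theorem 8] contains the uniform error $\zeta_r$ of the first $r$ terms, and it requires $\zeta_r$ to be small. Theorem 1 of [1] asserts (1) at every point, on the grounds that $Q^*$ is Lipschitz. Its proof establishes only $L^2$ convergence. This leads to our question:

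> *In which dimensions can every Lipschitz $Q$-function be recovered from its leading singular functions, or from finitely many of its rows and columns?*

### 1.1 Our Contribution

We answer the question for three notions of recovery. Each has its own threshold.

| Requirement | Holds for all Lipschitz $Q^*$ if and only if | Result |
|---|---|---|
| Truncations converge uniformly, or at every point | $d_1d_2\le3$ | Theorem 1 |
| Their error, maximized over actions and averaged over states, vanishes | $d_1=1$ or $d_2\le2$ | Theorem 3 |
| Some sequence of anchor approximants converges uniformly | $\min(d_1,d_2)\le2$ | Theorem 5 |

*Table 1: Summary of the thresholds.*

**Representation.** The worst-case order of $\zeta_r$ is $r^{-1/2}$, $r^{-1/4}$, $r^{-1/10}$ and $1$ for $d_1d_2=1,2,3,4$, respectively. For $d_1d_2\ge5$ the worst case is infinite at every rank. The pointwise identity (1) can fail whenever $d_1d_2\ge4$. The sample complexity theorems of [1] assume exact rank or small $\zeta_r$, so they are not contradicted.

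**Greedy Policies.** The failure affects decisions. For $d_1\ge2$ and $d_2\ge3$, infinitely many truncations can choose a bad action at *every* state, whatever the dynamics.

**Matrix Estimation.** For $d_1,d_2\ge3$, a single Lipschitz function defeats all choices of anchors and all reference measures. In every other case, anchors suffice.

**Two Classical Questions.** Our examples refute a conjecture of Jeong and Townsend [7] on kernels of bounded variation (Corollary 2). They also settle the endpoint smoothness in Mazur's problem (Theorem 6).

### 1.2 Related Work

**Reinforcement Learning.** Sam, Chen and Yu [2] and Stojanovic, Jedra and Proutiere [3] treat long horizons and unknown anchors under stronger structural assumptions. They take exact or approximate low rank as a hypothesis.

**Singular Value Expansions.** For $d_1=d_2=1$, uniform convergence for Lipschitz kernels follows from Hammerstein's work [4]; see also [5, 6]. Jeong and Townsend [7] give continuous kernels on a square whose expansions diverge at a point. They prove almost everywhere convergence under bounded variation, and they conjecture uniform convergence there. The $L^2$ theory in higher dimensions is well developed [8]. For convolution kernels, truncation is greedy Fourier approximation [9].

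Our first counterexample mixes a localized direction with a spread one. Hou and Li [10] use a similar device for kernel ridge regression. We know of no earlier statement of the thresholds in Theorems 1 and 3.

**Approximation by Rows and Columns.** The maximal-volume bound for cross approximation loses a factor $(r+1)^2$ [11], which is too much for Lipschitz functions. Mazur [12] asked whether every continuous function on a square is a uniform limit of linear combinations of products of its sections. Grothendieck [13] showed that this is the approximation problem for Banach spaces, which Enflo [14] solved negatively. The answer is known to be positive for Hölder exponents above $1/2$. Davie's construction [15] makes it negative for every exponent below $1/2$; see [16].

Our last construction follows the Enflo–Davie trace scheme, with quadratic phases in place of random choices. This reaches the exponent $1/2$, which to our knowledge is new. Failure for $d_1,d_2\ge3$ could also be derived from Davie's example. The new part of Theorem 5 is the critical case $\min(d_1,d_2)=2$.

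### 1.3 Organization

Section 2 fixes notation. Section 3 treats spectral truncation, and Section 4 treats other measures and anchors. Section 5 discusses the results. All proofs are in the appendices.

## 2 Markov Decision Process and Spectral Truncation

### 2.1 Markov Decision Process (MDP)

Let $\mathcal S=[0,1]^{d_1}$ and $\mathcal A=[0,1]^{d_2}$. We consider MDPs with transition kernel $\mathcal P$, bounded reward $R$ and discount factor $\gamma\in(0,1)$. For $\alpha\in(0,1]$, let $\mathcal Q_\alpha$ consist of the functions with $|Q|\le1$ and
$$|Q(s,a)-Q(s',a')|\le\|s-s'\|_2^\alpha+\|a-a'\|_2^\alpha .$$
Their multiples are called $\alpha$-Hölder, or Lipschitz if $\alpha=1$. Constants $c,C>0$ depend only on $d_1,d_2,\alpha$.

Every such $Q$ is an optimal $Q$-function: choose any $\mathcal P$ and put $R=Q-\gamma\mathcal PV$, where $V(s)=\max_aQ(s,a)$. We therefore drop the star. For a deterministic policy $\pi$, telescoping the Bellman equation gives
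$$V(s)-V^\pi(s)=\mathbb E_{\pi,s}\sum_{t\ge0}\gamma^t\big[V(s_t)-Q(s_t,\pi(s_t))\big].\tag{2}$$

### 2.2 Truncations and Anchor Approximants

Let $Q$ be continuous, and let $\mu,\nu$ be probability measures on $\mathcal S,\mathcal A$. The operator $K\varphi=\int Q(s,\cdot)\varphi(s)\,d\mu(s)$ from $L^2(\mu)$ to $L^2(\nu)$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $\sigma_i>0$ we use the continuous singular functions. They satisfy, at every point,
$$\sigma_if_i(s)=\langle Q(s,\cdot),g_i\rangle,\qquad \sigma_ig_i(a)=\langle Q(\cdot,a),f_i\rangle.\tag{3}$$
The *truncation* is $Q_r^{\mu,\nu}=\sum_{i\le r}\sigma_if_i\otimes g_i$. Our results hold however ties are broken.

When both measures are Lebesgue, as in [1], we write $Q_r$ and set
$$\zeta_r=\|Q-Q_r\|_\infty,\qquad \xi_r=\int_{\mathcal S}\max_a|Q(s,a)-Q_r(s,a)|\,ds .$$

An *anchor approximant* of $Q$ is a function
$$F(s,a)=Q(s,\mathcal A^\sharp)\,W\,Q(\mathcal S^\sharp,a),$$
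where $\mathcal S^\sharp,\mathcal A^\sharp$ are finite sets and $W$ is any real matrix. These functions form a linear space. With exact inputs, the estimator of [1] is the case $W=Q(\mathcal S^\sharp,\mathcal A^\sharp)^\dagger$.

## 3 Main Result: Convergence, Rates & Greedy Policies

### 3.1 A Rank-Two Example

The threshold already appears at rank two. Let $b,w$ be orthonormal functions of the state, with $b$ a narrow spike and $w$ spread out. Let $b',w'$ be similar functions of the action. The function $\tau(b\otimes w'+w\otimes b'+w\otimes w')$ contains no product of two spikes. Its leading singular term, however, contains a constant multiple of $\tau\,b\otimes b'$.

A normalized spike of width $h$ in dimension $d$ has height of order $h^{-d/2}$. Hölder continuity allows $h=\tau^{2/(d+2\alpha)}$. The spurious product then has height of order $\tau^\kappa$, where
$$\kappa=\frac{4\alpha^2-d_1d_2}{(d_1+2\alpha)(d_2+2\alpha)}.$$

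### 3.2 Uniform Convergence

The next theorem shows that this effect determines the worst case.

**Theorem 1.** *Let $\alpha\in(0,1]$.*

1. *If $\kappa\ge0$, then for all $r\ge1$,*
$$c\,r^{-(\alpha+1/2)\kappa}\le\sup_{Q\in\mathcal Q_\alpha}\zeta_r\le C\,r^{-(\alpha+1/2)\kappa}.$$
*If $\kappa<0$, the supremum is infinite for every $r\ge1$.*
2. *If $\kappa\le0$, there are an MDP with $\alpha$-Hölder $Q$ and a pair $(\bar s,\bar a)$ such that $Q_r(\bar s,\bar a)-Q(\bar s,\bar a)\ge c$ for every $r\ge2$. This difference tends to infinity if $\kappa<0$. For every $r\ge2$, every policy $\pi$ that is greedy for $Q_r$ satisfies $V-V^\pi\ge c\gamma/(1-\gamma)$ at all states.*

For $\alpha=1$ this gives the rates in Section 1.1. For $d_1=d_2=1$ and $\alpha<1/2$, the same example refutes the conjecture in [7, Section 1].

**Corollary 2.** *There is a continuous kernel on $[0,1]^2$, with uniformly bounded variation in each variable, whose singular value expansion diverges to $+\infty$ at a point.*

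### 3.3 Greedy Policies at Typical States

The MDP in Theorem 1 keeps returning to one bad state. Suppose instead that the initial law and all transition laws have densities at most $D$. By (2), a greedy policy for $Q_r$ then loses at most $2D\xi_r/(1-\gamma)$ in expected return. Such averaging helps only in low dimensions.

**Theorem 3.** *If $d_1=1$ or $d_2\le2$, then $\xi_r\to0$ for every Lipschitz $Q$.*

*If $d_1\ge2$ and $d_2\ge3$, there is a Lipschitz $Q$ with $V\equiv0$ such that, for infinitely many $r$, we have $\xi_r\ge1/8$ and*
$$Q(s,a)\le-\tfrac1{16}\qquad\text{for every }s\text{ and every maximizer }a\text{ of }Q_r(s,\cdot).$$

In the second case, the reward $R=Q$ has optimal $Q$-function $Q$ under every transition kernel. The greedy policies lose at least $1/(16(1-\gamma))$ from every state.

## 4 Recovery with Other Measures and with Anchors

### 4.1 Reweighting When One Dimension Is One

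The appendix of [1] allows general reference measures. Adapting them to $Q$ repairs the expansion when either space is an interval.

**Proposition 4.** *If $\min(d_1,d_2)=1$ and $Q\in\mathcal Q_1$, there are $\mu,\nu$ of full support such that $\|Q-Q_r^{\mu,\nu}\|_\infty\le Cr^{-1/2}\log(2r)$ for all $r\ge1$.*

### 4.2 General Dimensions

**Theorem 5.** *The following are equivalent.*

1. $\min(d_1,d_2)\le2$.
2. *For every Lipschitz $Q$ and every probability measure $\rho$ on $\mathcal S\times\mathcal A$ with marginals $\mu,\nu$, we have $\int|Q-Q_r^{\mu,\nu}|\,d\rho\to0$.*
3. *Every Lipschitz $Q$ is a uniform limit of its anchor approximants.*

*If $d_1,d_2\ge3$, there are a Lipschitz $Q$ and a probability measure $\rho$ such that $\int|Q-F|\,d\rho\ge1$ whenever $F$ is an anchor approximant, or a truncation of any rank under any measures.*

The measure $\rho$ in statement 2 may be singular. For example, it may be the occupancy measure of a deterministic policy.

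### 4.3 The Endpoint in Mazur's Problem

**Theorem 6.** *Let $\omega:[0,1]\to[0,\infty)$ be continuous and nondecreasing, and vanish only at $0$. Consider the functions on $[0,1]^2$ with*
$$|Q(s,a)-Q(s',a')|\le\omega(|s-s'|)+\omega(|a-a'|).$$
*Each of them is a uniform limit of its anchor approximants if and only if $\liminf_{h\downarrow0}\omega(h)/\sqrt h=0$.*

## 5 Discussion

Every Lipschitz $Q$ has a rank-$r$ approximation with uniform error $O(r^{-1/\min(d_1,d_2)})$, obtained by discretizing one variable. Low-rank approximation is thus always available. What fails is its construction from singular functions or anchors. To cover all Lipschitz functions, approximate rank should be defined by uniform distance to arbitrary rank-$r$ functions.

Lipschitz functions on a square and Hölder-$1/2$ functions on an interval both have discretization error of order $r^{-1/2}$. Yet Theorems 5 and 6 give them opposite answers. The reason is Rademacher's theorem, which improves the mean-square rate in the Lipschitz case from $O(r^{-1/2})$ to $o(r^{-1/2})$.

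The experiments in [1] have $(d_1,d_2)=(2,1)$ or $(4,1)$. The first pair is in the convergent range, and the second is exactly critical. Proposition 4 covers both. We have not determined whether some reweighting always makes the truncations converge uniformly when $\min(d_1,d_2)=2$.

## 6 Conclusion

The spectral representation is uniformly valid for all Lipschitz $Q$-functions exactly when $d_1d_2\le3$. Averaging over states or choosing anchors extends the range to the limits in Table 1. Once states and actions both have dimension at least three, neither spectral truncation nor anchor approximation can reach every Lipschitz $Q$-function uniformly, even with exact data.

# Appendices

Unmarked norms of functions are $L^2$ norms. We write $e(x)=e^{2\pi\mathrm ix}$ and $T_r=\sum_{i>r}\sigma_i^2$. By the Schmidt–Eckart–Young theorem, $T_r$ is the least squared $L^2(\mu\otimes\nu)$ error of a sum of $r$ products.

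## A Proof of Theorem 1

### A.1 Helper Lemma: Pointwise Error of a Truncation

Put $\theta_i=2\alpha/(d_i+2\alpha)$, so that $\kappa=\theta_1+\theta_2-1$. If $\sigma_{r+1}=0$ and both measures have full support, the truncation equals $Q$ by continuity. We omit this trivial case from all upper bounds.

**Lemma 7.** *Let $Q\in\mathcal Q_\alpha$, let $\nu$ be Lebesgue measure, and let $\mu$ be arbitrary. Suppose $\lambda=\sigma_{r+1}>0$. Set $E=Q-Q_r^{\mu,\nu}$ and*
$$N(s)^2=\sum_{i\le r}f_i(s)^2+\lambda^{-2}\|E(s,\cdot)\|^2 .$$
*Then $|E(s,a)|\le C\lambda^{\theta_2}(1+N(s))$ everywhere. If $\mu$ is also Lebesgue measure, then $N(s)\le C\lambda^{\theta_1-1}$.*

*Proof.* Note that $\lambda\le1$. Let $\psi$ be the uniform density on a subcube of $\mathcal A$ of side $\lambda^{2/(d_2+2\alpha)}$ containing $a$. Put $v=Q(\cdot,a)-\int Q(\cdot,y)\psi(y)\,dy$. Then
$$\|v\|_\infty\le C\lambda^{\theta_2},\qquad\lambda\|\psi\|=\lambda^{\theta_2}.$$
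By (3), truncation projects each column $Q(\cdot,y)$ onto the span of $f_1,\dots,f_r$. Hence
$$E(s,a)=v(s)-\sum_{i\le r}\langle v,f_i\rangle f_i(s)+\langle E(s,\cdot),\psi\rangle .$$
The Cauchy–Schwarz and Bessel inequalities give the first claim.

For the second claim, let $\varphi$ be the uniform density on a subcube of $\mathcal S$ of side $\lambda^{2/(d_1+2\alpha)}$ containing $s$. Put $u=Q(s,\cdot)-K\varphi$. Then $\|u\|\le C\lambda^{\theta_1}$ and $\|\varphi\|=\lambda^{\theta_1-1}$. Let $P$ project onto the span of $g_1,\dots,g_r$. By (3),
$$f_i(s)=\sigma_i^{-1}\langle u,g_i\rangle+\langle\varphi,f_i\rangle,\qquad E(s,\cdot)=(I-P)(u+K\varphi).$$
We have $\sigma_i\ge\lambda$ for $i\le r$, and $(I-P)K$ has operator norm $\lambda$. Thus each of the two terms of $N(s)^2$ is at most $(\|u\|/\lambda+\|\varphi\|)^2$. ∎

### A.2 Upper Bounds

Lemma 7 gives $\zeta_r\le C\sigma_{r+1}^\kappa$. This settles the case $\kappa=0$.

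If $\kappa>0$, one of the dimensions is $1$. Discretizing that variable into $m$ intervals gives $T_m\le m^{-2\alpha}$. Since $m\sigma_{2m}^2\le T_m$,
$$\sigma_i\le Ci^{-\alpha-1/2}.\tag{4}$$
The upper bound follows. Note that (4) holds for all $\mu,\nu$ whenever $\min(d_1,d_2)=1$.

### A.3 The Building Block

In dimension $d$, let $\bar x$ be the center of the unit cube. Fix a Lipschitz function $b$ supported in the unit ball, with mean zero and $\|b\|=1$, that equals a positive constant on the ball of radius $1/2$. For $\tau>0$ and $k\ge1$, put $h=\tau^{2/(d+2\alpha)}$ and
$$b_\tau(x)=h^{-d/2}\,b\big((x-\bar x)/h\big),\qquad w_k(x)=\sqrt8\,\sin(8\pi kx_1)\,\mathbf 1\{x_1\le1/4\}.$$
We always take $\tau$ small enough that $h\le1/8$. Then $b_\tau,w_1,w_2,\dots$ are orthonormal, have mean zero, and vanish for $x_1\ge5/8$. Also $\tau b_\tau(x)=h^\alpha b((x-\bar x)/h)$.

Use these functions on $\mathcal S$, and mark their counterparts on $\mathcal A$ with primes. Let $\bar s,\bar a$ be the centers. Put $\Lambda=2^{d_1+d_2+1}$ and
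$$G_{\tau,k}=\tau\big[\sqrt\Lambda\,(b_\tau\otimes w_k'+w_k\otimes b_\tau')+(\Lambda-1)\,w_k\otimes w_k'\big].$$
Its $2\times2$ coefficient matrix has eigenvalues $\Lambda\tau$ and $-\tau$. So its singular values are $\Lambda\tau$ and $\tau$, and its leading term is
$$G^+_{\tau,k}=\frac{\Lambda\tau}{1+\Lambda}\,(b_\tau+\sqrt\Lambda\,w_k)\otimes(b'_\tau+\sqrt\Lambda\,w'_k).$$
With $c_0=\Lambda b(0)b'(0)/(1+\Lambda)>0$, we get
$$G_{\tau,k}(\bar s,\bar a)=0,\qquad G^+_{\tau,k}(\bar s,\bar a)=c_0\tau^\kappa.\tag{5}$$

### A.4 Lower Bounds at a Fixed Rank

Let $n\in[r,2r)$ be a power of two, and let $(\varepsilon_{ij})$ be an $n\times n$ Hadamard matrix. Divide $[3/4,1]$ into $n$ equal intervals. Let $t_i$ on $\mathcal S$ and $t_i'$ on $\mathcal A$ be $L^2$-normalized tent functions of the first coordinate, supported on the $i$th interval. Define
$$Q^0=n^{-\alpha-1}\sum_{i=1}^{r-1}\sum_{j=1}^n\varepsilon_{ij}\,t_i\otimes t_j'.$$
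This function is bounded by $Cn^{-\alpha}$ and has Lipschitz constant at most $Cn^{1-\alpha}$. Hence it lies in $C\mathcal Q_\alpha$. It has $r-1$ positive singular values, all equal to $n^{-\alpha-1/2}$.

Take $Q=Q^0+G_{\tau,1}$ with $\tau\le cn^{-\alpha-1/2}$ and $c$ small. Then $Q\in C\mathcal Q_\alpha$. The two summands have orthogonal factors, and $\tau$ is the unique smallest of the $r+1$ positive singular values. Therefore $Q_r=Q^0+G^+_{\tau,1}$, and (5) gives $\zeta_r\ge c_0\tau^\kappa$.

If $\kappa\ge0$, choose $\tau=cn^{-\alpha-1/2}$. If $\kappa<0$, let $\tau\to0$. Dividing $Q$ by $C$ completes the proof of statement 1.

### A.5 One MDP for All Ranks

Put $\tau_k=\tau(2/\Lambda)^k$ and $G=\sum_{k\ge1}G_{\tau_k,k}$. In either space, the widths satisfy $h_{k+1}\le h_k/2$. Each spike has mean zero and is supported where all earlier spikes are constant. So the spikes are orthonormal.

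We first check that $G$ is $\alpha$-Hölder. Consider the sum
$$\sum_kh_k^\alpha\, b\big((s-\bar s)/h_k\big)\,w_k'(a).$$

- Its Lipschitz constant in $a$ is at most $C\sum_kkh_k^\alpha\le C$.
- If $\alpha<1$, its increment over a distance $\delta$ in $s$ is at most $C\sum_k\min(h_k^\alpha,h_k^{\alpha-1}\delta)\le C\delta^\alpha$.
- If $\alpha=1$, the $s$-gradients of its terms are uniformly bounded and are supported on annuli with disjoint interiors.

The sum with the variables exchanged is treated in the same way. The remaining sum is Lipschitz because $\sum_kk\tau_k<\infty$. Also, $\|G\|_\infty\to0$ as $\tau\to0$.

Let $\chi(a)=\min\{1,4(1-a_1)\}$, and define
$$Q(s,a)=-\tfrac{c_0}2\chi(a)+G(s,a).$$
The factors $1$ and $\chi$ are orthogonal to all factors of $G$. Choose $\tau$ so small that $\|G\|_\infty\le c_0/4$ and the first summand is the leading singular term.

Block $k$ has singular values $2\tau_{k-1}$ and $\tau_k$. These are ordered as
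$$2\tau_0>2\tau_1>\tau_1>2\tau_2>\tau_2>\cdots.$$
So every truncation with $r\ge2$ splits one or two blocks, keeping only their leading terms. By (5),
$$(Q_r-Q)(\bar s,\bar a)=c_0\sum_{k\text{ split}}\tau_k^\kappa\ge c_0 .$$
The split indices grow with $r$, so this tends to infinity if $\kappa<0$.

It follows that $Q_r(\bar s,\bar a)\ge c_0/2$. On the other hand, $Q_r(\bar s,a)\le0$ when $a_1>3/4$. Every greedy action at $\bar s$ therefore has $a_1\le3/4$ and $Q(\bar s,a)\le-c_0/4$, whereas $V(\bar s)\ge0$. Let all transitions lead to $\bar s$. Then (2) proves statement 2. ∎

*Proof of Corollary 2.* Take $d_1=d_2=1$ and $\alpha=1/4$ in this construction. The variation of block $k$ in either variable is at most $Ckh_k^\alpha$, which is summable. ∎

## B Proof of Theorem 3

### B.1 Helper Lemma: Approximation in Dimension Two

**Lemma 8.** *Let $\min(d_1,d_2)\le2$, let $Q$ be Lipschitz, and let $\mu,\nu$ be arbitrary. There are functions $F_r$, each a sum of at most $r$ products of bounded Borel functions, such that*
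$$\|Q-F_r\|_\infty\to0,\qquad\sqrt r\,\|Q-F_r\|_{L^2(\mu\otimes\nu)}\to0.\tag{6}$$
*In particular, $T_r=o(1/r)$ and $\sigma_r=o(1/r)$.*

*Proof.* By symmetry and scaling, assume $d_1\le2$ and $Q\in\mathcal Q_1$. For $d_1=1$, discretize $s$.

For $d_1=2$, partition $\mathcal S$ into $n^2$ equal squares. Let $I_nQ(\cdot,a)$ be the bilinear interpolant at their vertices. Then $|Q-I_nQ|\le C/n$. Interpolation reproduces affine functions, so $n(Q-I_nQ)(s,a)\to0$ whenever $Q(\cdot,a)$ is differentiable at $s$.

Write $\mu=\mu_{\rm ac}+\mu_{\rm sing}$ for the Lebesgue decomposition. Rademacher's theorem and dominated convergence give
$$n^2\iint|Q-I_nQ|^2\,d\mu_{\rm ac}\,d\nu\to0 .$$

Fix an integer $M$. Choose a compact Lebesgue-null set $Z$ with $\mu_{\rm sing}(\mathcal S\setminus Z)\le M^{-2}$. Only $o(n^2)$ squares meet $Z$. Divide each of them into $M^2$ smaller squares, and on each smaller square replace $s$ by the center. Use $I_nQ$ elsewhere.

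The resulting function $F$ is a sum of $(n+1)^2+M^2o(n^2)$ products, which is at most $2n^2$ for large $n$. It satisfies $\|Q-F\|_\infty\le C/n$ and
$$\limsup_n\, n^2\|Q-F\|_{L^2(\mu\otimes\nu)}^2\le C/M^2 .$$
Take $n=\lfloor\sqrt{r/2}\rfloor$, and let $M$ grow sufficiently slowly. This proves (6), and hence $T_r=o(1/r)$. Finally, use $m\sigma_{2m}^2\le T_m$. ∎

### B.2 Convergence

Assume $Q\in\mathcal Q_1$.

**The case $d_2\le2$.** Here $\theta_2\ge1/2$. With $\lambda=\sigma_{r+1}$, we have $\int N(s)^2ds=r+T_r/\lambda^2$. Lemma 7 gives
$$\xi_r^2\le C(\lambda+r\lambda+T_r/\lambda).$$
The first two terms vanish by Lemma 8. For the third, fix $\eta>0$ and put $m=\lceil\eta/\lambda\rceil$. Since $T_r\le m\lambda^2+T_m$,
$$T_r/\lambda\le\eta+\lambda+mT_m/\eta\to\eta .$$
As $\eta$ is arbitrary, $\xi_r\to0$.

**The case $d_1=1$.** Expand $Q(\cdot,a)=\sum_{j\ge0}c_j(a)\phi_j$ in the orthonormal cosine basis of $L^2[0,1]$. Integration by parts gives $\sum_j(1+j^2)c_j(a)^2\le C$.

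Let $\Pi_r$ project onto the closed span of $\{f_i:i>r,\ \sigma_i>0\}$. Each column of $Q$ is a limit of local averages of columns, so it lies in the closure of the range of $K^*$. Hence $(Q-Q_r)(\cdot,a)=\Pi_rQ(\cdot,a)$. By Cauchy–Schwarz, for almost every $s$,
$$|(Q-Q_r)(s,a)|^2\le C\sum_j\frac{|\Pi_r\phi_j(s)|^2}{1+j^2}.$$
This holds simultaneously on a countable dense set of actions, and then for all actions by continuity. Integrating gives
$$\xi_r^2\le C\sum_j\frac{\|\Pi_r\phi_j\|^2}{1+j^2}\to0$$
by dominated convergence.

### B.3 A Bad Action at Every State

It suffices to treat $(d_1,d_2)=(2,3)$, since unused coordinates do not change the expansion.

**Functions of the state.** Let $n$ range over $32,64,128,\dots$. The Rudin–Shapiro signs [17] satisfy $|\sum_{l=0}^{n-1}\varepsilon_le(lx)|\le\sqrt{2n}$ for all $x$. For $j\in J_n=\mathbb Z^2\cap[n,2n)^2$, put $\varepsilon_j=\varepsilon_{j_1-n}\varepsilon_{j_2-n}$. Split $J_n$ into $J_n^+$ and $J_n^-$ according to this sign. The sum of the signs is a square, so $|J_n^+|\ge n^2/2$. Define
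$$p_n(x)=n^{-2}\sum_{j\in J_n}\varepsilon_j\cos(2\pi j\cdot x),\qquad p_n^+(x)=n^{-2}\sum_{j\in J_n^+}\cos(2\pi j\cdot x).$$
Then $|p_n|\le2/n$, and Bernstein's inequality gives $|\nabla p_n|\le C$. If $\|x\|_\infty\le1/(24n)$, every cosine is at least $1/2$, so $p_n^+(x)\ge1/4$.

Let $\Gamma_n=(12n)^{-1}\mathbb Z^2\cap[0,1)^2$. Form a list $\Phi_n$ consisting of

- the $144n^2$ translates $p_n(s-t)$, for $t\in\Gamma_n$;
- the four functions $\pm n^{-1}\cos(2\pi j\cdot s)$ and $\pm n^{-1}\sin(2\pi j\cdot s)$, for each $j\in J_n^+$.

Orthogonality of characters on $\Gamma_n$ gives $\sum_{\varphi\in\Phi_n}\varphi=0$ and
$$\sum_{\varphi\in\Phi_n}\varphi(s)\varphi(s')=n^{-2}\Big(74\sum_{j\in J_n^+}+72\sum_{j\in J_n^-}\Big)\cos\big(2\pi j\cdot(s-s')\big).\tag{7}$$

**The $Q$-function.** The layer $1/n\le a_3\le1/n+1/(24n)$ of $\mathcal A$ holds $576n^2$ cubes of side $1/(24n)$. Layers for different $n$ are disjoint. Give each $\varphi\in\Phi_n$ its own cube in this layer. Let $B_\varphi$ be the pyramid function of height one supported on that cube. With $\chi(a)=\min\{1,2(1-a_3)\}$, set
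$$Q(s,a)=-\tfrac18\chi(a)+\sum_n\sum_{\varphi\in\Phi_n}\varphi(s)B_\varphi(a).$$
The terms of the double sum are uniformly Lipschitz, and their supports have disjoint interiors. So $Q$ is Lipschitz. For $a_3\le1/2$ we have $Q\le-1/8+2/32=-1/16$. Elsewhere $Q=-\chi/8$. Thus $V\equiv0$.

**Its truncations.** For $\varphi\in\Phi_n$, the integral of $B_\varphi$ depends only on $n$. Moreover, $\|B_\varphi\|^2=\beta n^{-3}$ for an absolute constant $\beta\in(0,1)$. Since each list sums to zero, the kernel of $K^*K$ is
$$\frac{\|\chi\|^2}{64}+\sum_n\beta n^{-3}\sum_{\varphi\in\Phi_n}\varphi(s)\varphi(s').$$
The constants form its top eigenspace. By (7), sines and cosines with frequency in $J_n^+$ have eigenvalue $37\beta n^{-5}$. Those with frequency in $J_n^-$ have eigenvalue $36\beta n^{-5}$.

Fix $n$, and let $r$ count the eigenvalues that are at least $37\beta n^{-5}$. Truncation projects the columns of $Q$ onto these eigenspaces. It therefore keeps constants and sends $p_n(\cdot-t)$ to $p_n^+(\cdot-t)$.

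Given $s$, choose $t\in\Gamma_n$ within $1/(24n)$ of $s$ in each coordinate, modulo one. At the apex $a$ of the pyramid attached to $p_n(\cdot-t)$,
$$Q_r(s,a)=-\tfrac18+p_n^+(s-t)\ge\tfrac18 .$$
Since $Q\le0$, this gives $\xi_r\ge1/8$. For $a_3>1/2$ we have $Q_r=-\chi/8\le0$. So every maximizer of $Q_r(s,\cdot)$ has $a_3\le1/2$, where $Q\le-1/16$. ∎

## C Proof of Proposition 4

We use a regularized form of the Kiefer–Wolfowitz argument [18]. By symmetry, let $d_2=1$, and let $\nu$ be Lebesgue measure. Put $x_s=Q(s,\cdot)$ and $\Sigma_\mu=\int x_s\otimes x_s\,d\mu(s)=KK^*$.

The map $s\mapsto x_s\otimes x_s$ is continuous in trace norm. Hence, for each $k\ge1$, some probability measure $\mu_k$ maximizes $\log\det(I+4^k\Sigma_\mu)$. Differentiate in the direction $\delta_s-\mu_k$ and use (4). For every $s$, this gives
$$\langle x_s,(\Sigma_{\mu_k}+4^{-k})^{-1}x_s\rangle\le\operatorname{tr}\big[\Sigma_{\mu_k}(\Sigma_{\mu_k}+4^{-k})^{-1}\big]\le\sum_i\min(1,C4^ki^{-3})\le C2^{2k/3}.$$

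Let $\mu=\frac12\mathrm{Leb}+\sum_{k\ge1}\frac{\mu_k}{2k(k+1)}$. Given $\lambda=\sigma_{r+1}>0$ for this measure, choose $k\ge1$ with $2^{-k}\le\lambda\le2^{1-k}$. Then
$$\Sigma_\mu+\lambda^2\succeq\frac{\Sigma_{\mu_k}+4^{-k}}{2k(k+1)} .$$
Expand $x_s$ in eigenvectors of $\Sigma_\mu$ and use (3). We obtain
$$N(s)^2\le2\langle x_s,(\Sigma_\mu+\lambda^2)^{-1}x_s\rangle\le Ck^2\lambda^{-2/3}.$$
Lemma 7, with $\theta_2=2/3$, bounds the uniform error by $C\lambda^{1/3}\log(2/\lambda)$. Now apply (4). ∎

## D Proofs of Theorems 5 and 6

### D.1 Helper Lemma: From Mean-Square to Uniform Approximation

**Lemma 9.** *Let $Q$ be continuous. Suppose that, for every $\mu,\nu$, there are functions $F_r$ as in Lemma 8 satisfying (6) along some sequence of ranks. Then $\int|Q-Q_r^{\mu,\nu}|\,d\rho\to0$ along that sequence for every $\rho$ with marginals $\mu,\nu$. Moreover, $Q$ is a uniform limit of anchor approximants.*

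*Proof.* Let $F$ be a sum of $m$ products of bounded Borel functions. Orthonormalize the factors and take a matrix singular value decomposition. This gives $F(s,a)=\sum_{i\le m}\tau_iu_i(s)v_i(a)$ for $s$ outside a $\mu$-null set and $a$ outside a $\nu$-null set. The identity therefore holds $\rho$-almost everywhere. By Cauchy–Schwarz,
$$\int|F|\,d\rho\le\sum_i\tau_i\le\sqrt m\,\|F\|_{L^2(\mu\otimes\nu)} .$$
Apply this to $F_r-Q_r^{\mu,\nu}$, and use the $L^2$ optimality of the truncation:
$$\int|Q-Q_r^{\mu,\nu}|\,d\rho\le\|Q-F_r\|_\infty+2\sqrt{2r}\,\|Q-F_r\|_{L^2(\mu\otimes\nu)}\to0 .$$

Let $\mathcal C$ be the uniform closure of the anchor approximants. By (3),
$$Q_r^{\mu,\nu}(s,a)=\iint Q(s,y)\Big(\sum_{i\le r,\ \sigma_i>0}\frac{g_i(y)f_i(x)}{\sigma_i}\Big)Q(x,a)\,d\nu(y)\,d\mu(x).\tag{8}$$
By uniform continuity of $Q$, every truncation therefore lies in $\mathcal C$.

Suppose $Q\notin\mathcal C$. The Hahn–Banach theorem gives a signed measure of total variation one that annihilates $\mathcal C$ but not $Q$. Taking $\rho$ to be its total variation measure contradicts the first claim. ∎

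### D.2 A Kernel with Square Zero and Nonzero Trace

**Proposition 10.** *For $d\in\{1,3\}$, there are a real function $Q$ on $[0,1]^d\times[0,1]^d$ and a probability measure $\mu_0$ on $[0,1]^d$ such that*
$$\int Q(s,z)Q(z,a)\,d\mu_0(z)=0\ \text{ for all }s,a,\qquad\int Q(z,z)\,d\mu_0(z)=-1 .$$
*The function $Q$ is Hölder-$1/2$ if $d=1$ and Lipschitz if $d=3$.*

*Proof.* The proof has four parts.

**1. An orthonormal system indexed by a tree.** Let $q=2^d+1$, and give $\mathbb X=\{0,\dots,q-1\}\times(\mathbb R/\mathbb Z)^d$ the uniform probability measure. For $k\ge0$, put $L_k=\mathbb Z^d\cap[2^k,2^{k+1})^d$. For $m\in L_k$ and $0\le j<q$, define
$$\psi_{m,j}(i,t)=e\Big(\frac{ij}q+\frac{(q+i)|m|^2}{2^k}+m\cdot t\Big).$$
These functions are orthonormal.

Fix a bijection $\delta\mapsto j(\delta)$ from $\{0,1\}^d$ to $\{1,\dots,q-1\}$. For $k\ge1$, each $m\in L_k$ is uniquely $2m'+\delta$ with $m'\in L_{k-1}$. Put
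$$x_m=\psi_{m,0},\qquad y_m=\psi_{m',j(\delta)} .$$
All the $x_m$ and $y_m$ are distinct members of the orthonormal system.

**2. A kernel with square zero.** Write $[u,v](z,z')=u(z)\overline{v(z')}$. Define the $L^2$-convergent series
$$H=\sum_{k\ge1}2^{-kd}\sum_{m\in L_k}[x_m+y_m,\ x_m-y_m].$$
Every $x_m+y_m$ is orthogonal to every $x_l-y_l$. Hence $H^2=0$ as an integral operator. All frequencies in $t$ are positive, so $H\overline H=\overline HH=0$ as well. Thus $(\operatorname{Re}H)^2=0$.

**3. Regularity and trace.** Let $X_k$, $Y_k$ and $Z_k$ be the averages over $m\in L_k$ of $[x_m,x_m]$, $[y_m,y_m]$ and $[x_m,y_m]$. Since $\|Y_k\|=2^{-kd/2}\to0$, we may regroup the series in $L^2$:
$$H=-Y_1+\sum_{k\ge1}D_k,\qquad D_k=X_k-Y_{k+1}+Z_k^*-Z_k .\tag{9}$$

We use van der Corput's second derivative test [19, Theorem 2.2]. If a real function $f$ has constant second derivative $\Delta\ne0$, then the sum of $e(f(l))$ over $n$ consecutive integers is $O(n|\Delta|^{1/2}+|\Delta|^{-1/2})$. Multiplying over the coordinates gives
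$$\Big|\sum_{m\in L_k}e\big(p|m|^2/2^k+m\cdot t\big)\Big|\le C2^{kd/2}\qquad(1\le|p|\le3q,\ t\in\mathbb R^d).\tag{10}$$

Evaluate the kernels at $((i,t),(i',t'))$. First,
$$X_k-Y_{k+1}=2^{-kd}\Big(1-2^{-d}\sum_{j=1}^{q-1}e\big((i-i')j/q\big)\Big)\sum_{m\in L_k}e\Big(\frac{(i-i')|m|^2}{2^k}+m\cdot(t-t')\Big).$$
This vanishes if $i=i'$. Otherwise (10) bounds it by $C2^{-kd/2}$.

Next, split $Z_k$ according to $\delta$. In each resulting sum over $m'\in L_{k-1}$, the coefficient of $|m'|^2$ in the phase is $(q+2i-i')/2^{k-1}$. The remaining terms of the phase are affine in $m'$. Since $1\le q+2i-i'\le3q$, (10) applies again. The same bound holds for the adjoint $Z_k^*$.

Each $D_k$ is a trigonometric polynomial in $t,t'$ of degree below $2^{k+1}$ in each coordinate. With Bernstein's inequality, we obtain
$$\|D_k\|_\infty\le C2^{-kd/2},\qquad\|\nabla D_k\|_\infty\le C2^{k(1-d/2)} .$$
So (9) converges uniformly, and we identify $H$ with its sum. For $d=3$ the gradient bounds are summable, and $H$ is Lipschitz. For $d=1$, increments over a distance $h$ are at most
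$$C\sum_k\min(2^{-k/2},2^{k/2}h)\le C\sqrt h .$$

The diagonal integrals of $X_k$, $Y_k$ and $Z_k$ are $1$, $1$ and $0$. By uniform convergence of (9), $\int H(z,z)\,dz=-1$. By continuity, the kernel of $(\operatorname{Re}H)^2$ vanishes everywhere.

**4. Transfer to the cube.** Choose disjoint closed cubes $I_0,\dots,I_{q-1}\subset[0,1]^d$ of side $1/(4q)$. Let $\chi_i$ be Lipschitz, equal to one on $I_i$ and zero on the other cubes. Set
$$Q(s,a)=\sum_{i,i'}\chi_i(s)\chi_{i'}(a)\operatorname{Re}H\big((i,4qs),(i',4qa)\big).$$
Let $\mu_0$ be uniform on the union of the cubes. The map $z\mapsto(i,4qz\bmod1)$, for $z\in I_i$, carries $\mu_0$ to the uniform measure on $\mathbb X$. Both identities and the stated regularity follow. ∎

### D.3 Completing the Proofs

Let $Q$ be as in Proposition 10. An anchor approximant $F$ is a linear combination of functions $Q(s,a')Q(s',a)$. Hence $\int F(z,z)\,d\mu_0=0$. By (8) and Fubini's theorem, the same holds for every truncation under any measures. Let $\rho$ be the law of $(z,z)$ with $z\sim\mu_0$. All these functions $F$ satisfy
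$$\int|Q-F|\,d\rho\ge1.\tag{11}$$

*Proof of Theorem 5.* By Lemmas 8 and 9, statement 1 implies statements 2 and 3. Suppose $d_1,d_2\ge3$. Use Proposition 10 on the first three coordinates of each space, and set the other coordinates to zero under $\rho$. Then (11) proves the final assertion, so statements 2 and 3 both fail. ∎

*Proof of Theorem 6.* Suppose $\omega(h_k)/\sqrt{h_k}\to0$ with $h_k\downarrow0$. Discretize $s$ into $r=\lceil1/h_k\rceil$ intervals. The uniform error is at most $\omega(h_k)=o(r^{-1/2})$, so Lemma 9 applies.

If the lower limit is positive, then $\omega(h)\ge\eta\sqrt h$ on $[0,1]$ for some $\eta>0$. A small multiple of the kernel in Proposition 10 with $d=1$ then has modulus $\omega$. By (11), it is not a uniform limit of its anchor approximants. ∎
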